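# Limits of smoothing $\ell_1$-penalized estimators across related high-dimensional data-sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Smoothed Lasso estimates $N$ related linear models by applying the Lasso to kernel averages of the responses. We ask by how much any estimator can reduce its worst-case squared error, averaged over the models. The errors are Gaussian, the common design has a small restricted isometry constant, and each model has at most $s\ll p$ active predictors, which may change between models. If the coefficients are Lipschitz for a known pseudo-distance between the data-sets, the gain over a suitably tuned Smoothed Lasso is at most of order $\log^2N$, and it is bounded for trees and planar graphs. For some distances, all kernels and bandwidths lose the order $\log^2N$. Arbitrary non-random weights can still lose the order $\sqrt{\log N}$, when $s/p$ and the isometry constant are small enough in terms of $N$. For a densely sampled periodic time-course with bounded curvature, we find the exact minimax constant as $s/p$ and the isometry constant tend to zero. In orthogonal designs, the best Smoothed Lasso with a non-negative kernel and global tuning has about $2.64$ times the minimax risk, although at a single time-point its worst-case risk cannot be reduced by more than $1.3\%$.

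## 1. Introduction

Sparse regression problems often come in families, for example one for each time-point of an experiment. Meier and Bühlmann [25] proposed to average the responses of neighbouring problems with kernel weights before applying the Lasso or the Adaptive Lasso. They proved that this Smoothed Lasso converges faster than the univariate Lasso at a time-point where no predictor enters or leaves. They also suggested using the method for general collections of data-sets, with weights that are a kernel function of a pseudo-distance. Their theory concerns a single data-set, whereas their simulations measure the error averaged over all of them. We study how far the method is from optimal under both criteria when the active set may change.

For one regression, the exact asymptotic minimax risk is known for orthogonal [9] and isotropic Gaussian designs [28, 12]; see also [3]. For varying coefficient models with a fixed set of relevant predictors, [16] gives minimax rates up to constants or logarithms, and [20] combines kernel smoothing with a group penalty. Changing active sets are allowed in [7, 5], which provide error bounds and inference. Regression on metric spaces has been analysed under doubling conditions [18, 11]. To our knowledge, the efficiency of kernel weights for an arbitrary pseudo-distance has not been determined, nor has the exact risk for a time-course with a changing active set.

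We work with Gaussian errors and designs which are nearly orthogonal on sparse vectors. The two criteria then lead to different answers. At one data-set, the hardest coefficient function is a bump just too small to be detected, and the Smoothed Lasso is close to optimal. The averaged error also depends on how well such bumps can be packed, and here kernel averaging loses information.

Section 2 treats general pseudo-distances and shows that the largest possible loss of kernel weights has order $\log^2N$. Section 3 gives the exact constants for a time-course and an estimator which attains the minimax risk. We discuss the limitations in Section 4. The proofs are collected in the Appendix.

## 2. General pseudo-distances

After fixing notation, we bound the possible improvement and then give two examples.

### *2.1. Definitions*

Let $T$ be a set of $N\ge2$ indices. We observe

$$y(t)=X\beta(t)+\varepsilon(t),\qquad t\in T,$$

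where the columns of the fixed $n\times p$ matrix $X$ have squared norm $n$, and the $\varepsilon(t)$ are independent $\mathcal N(0,\sigma^2I_n)$ vectors. Each $\beta(t)$ has at most $s$ non-zero entries, with $1\le s\le p/2$. Let $\delta$ be the restricted isometry constant of order $2s$, defined in (C1) of Appendix A.1, and put

$$\tau=\sigma\sqrt{2\log(p/s)/n},\qquad \zeta=\max(\delta,s/p).$$

We write $\|\cdot\|$ for Euclidean and Frobenius norms. Unless stated otherwise, $c$, $C$ and $\zeta_0$ are positive universal constants.

For weights $w(t,u)$, the Smoothed Lasso is

$$\hat\beta(t)\in\arg\min_b\ \frac1{2n}\|\tilde y(t)-Xb\|^2+\lambda\|b\|_1,\qquad \tilde y(t)=\sum_{u\in T}w(t,u)y(u).$$

A pseudo-distance $d$ is a metric, except that distinct points may be at distance zero. Kernel weights sum to one over $u$ and satisfy $w(t,u)\propto K(d(t,u)/h)$. For a parameter class $\Theta$, define

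$$\mathcal R(\hat\beta,\Theta)=\sup_{\beta\in\Theta}\frac1N\sum_{t\in T}\mathbb E\|\hat\beta(t)-\beta(t)\|^2,\qquad \mathcal R^*(\Theta)=\inf_{\hat\beta}\mathcal R(\hat\beta,\Theta),$$

where the infimum is over all estimators. In this section $d$ is known and the class is

$$\Theta_d=\{\beta:\ \|\beta(t)\|_0\le s\ \text{ and }\ |\beta_j(t)-\beta_j(u)|\le d(t,u)\ \text{ for all }j,t,u\}.$$

### *2.2. A bound on the possible improvement*

Let $U(t,h)=\{u:d(t,u)\le h\}$ and

$$h(t)=\min\{h>0:\ h^2|U(t,h)|\ge\tau^2\}.$$

Denote by $\hat\beta^{SL}$ the Smoothed Lasso which at $t$ uses equal weights on $U(t,h(t))$ and the penalty $\lambda=2h(t)$.

For $\alpha\ge1$, call $d$ *$\alpha$-decomposable* if the following holds for every $\rho>0$. There is a random partition of $T$ into cells of diameter at most $\rho$ such that each ball $U(t,\rho/\alpha)$ lies in one cell with probability at least $1/2$. Three facts are known (see [19] for this formulation):

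- Every $d$ is $C\log N$-decomposable [2].
- If every ball is covered by $2^D$ balls of half the radius, where $D\ge1$, then $d$ is $CD$-decomposable [13].
- Shortest-path distances of weighted planar graphs, including trees, are $C$-decomposable [15, 26].

**Theorem 2.1.** *Assume $\zeta\le\zeta_0$ and let $d$ be any pseudo-distance.*

*(a) For every $t\in T$,*

$$c\,s\,h(t)^2\le\inf_{\hat\beta}\sup_{\Theta_d}\mathbb E\|\hat\beta(t)-\beta(t)\|^2\le\sup_{\Theta_d}\mathbb E\|\hat\beta^{SL}(t)-\beta(t)\|^2\le C\,s\,h(t)^2.$$

*(b) If $d$ is $\alpha$-decomposable, then $\mathcal R(\hat\beta^{SL},\Theta_d)\le C\alpha^2\,\mathcal R^*(\Theta_d)$. In particular, for every $d$,*

$$\mathcal R(\hat\beta^{SL},\Theta_d)\le C\log^2(N)\,\mathcal R^*(\Theta_d).$$

See Appendix A.3 for the proof of this and all later results. The factor does not depend on $n$, $p$ or $s$. For data-sets on a lineage tree or a planar network, kernel weights are rate optimal however unevenly the data-sets are spaced.

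### *2.3. Kernel weights*

Call an estimator *radial* if $\hat\beta(t)$ depends on the responses only through the sums

$$\sum_{u:\,d(t,u)=\rho}y(u),\qquad\rho\ge0.$$

These sums determine every kernel average at $t$. If distinct points have positive distance, they include $y(t)$. The class then contains the Smoothed Lasso and all versions of the Smoothed Adaptive Lasso in [25]. Their tuning parameters may be non-random, or chosen separately at each $t$ by cross-validation over the $n$ observations.

**Theorem 2.2.** *Assume $\zeta\le\zeta_0$. For every $N\ge C$ divisible by four, there is a metric $d$ on $N$ points such that*

$$\mathcal R^*(\Theta_d)\le C\,\frac{s\tau^2}N,\qquad\text{whereas}\qquad \mathcal R(\hat\beta,\Theta_d)\ge c\log^2(N)\,\frac{s\tau^2}N$$

*for every radial estimator $\hat\beta$.*

Hence the order $\log^2N$ in Theorem 2.1 is exact. Since one can always take $D\le\log_2N$, the exponent in the resulting bound $CD^2$ is sharp as well. In the example, one can estimate as accurately as if all $N$ models were identical. It consists of two expander graphs, the standard obstruction in metric embedding theory [22]. Lipschitz functions are nearly constant on each graph, but a ball is either very small or contains both graphs.

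### *2.4. Arbitrary weights*

The upper bound in Theorem 2.2 is attained by a Smoothed Lasso with non-kernel weights. In general, a better choice of weights does not suffice.

**Theorem 2.3.** *Let $r\ge2$ and let $T$ be the set of words of length $r$ over an alphabet of $4^r$ letters. There is $\zeta_r>0$, depending only on $r$, with the following property. If $\zeta\le\zeta_r$, then for a suitable multiple $d$ of the Hamming distance,*

$$\mathcal R(\hat\beta,\Theta_d)\ge c\sqrt{\log N}\ \mathcal R^*(\Theta_d)$$

*for all non-random real weights and every estimator whose value at each $t$ is a function of $\tilde y(t)$.*

Here the better estimator is the Group Lasso [29, 24] with one group for each predictor. The space has many orthogonal Lipschitz functions although its small sets expand. The same feature underlies the noisy hypercube example in [21].

## 3. Time-course data

Now let $T=\{1/N,\dots,N/N\}$. We take time to be periodic, so that kernel averages suffer no boundary bias. Let $\Theta_L$ be the set of curves $\beta:\mathbb R/\mathbb Z\to\mathbb R^p$ such that every $\beta_j'$ is $L$-Lipschitz and $\|\beta(t)\|_0\le s$ for all $t\in\mathbb R/\mathbb Z$.

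Define $\varphi$ on $[0,1]$ by $\varphi(0)=\varphi'(0)=0$, with $\varphi''=-1$ on $(1/4,3/4)$ and $\varphi''=1$ elsewhere. Extend it by zero. This is the quadratic perfect B-spline [27], and integration gives

$$\varphi(1)=\varphi'(1)=0,\qquad\varphi(1/2)=\frac1{16},\qquad\int\varphi=\frac1{32},\qquad c_0:=\int\varphi^2=\frac{23}{15360}.$$

A *bump of length $x$* is a translate of $Lx^2\varphi(\cdot/x)$. Define the critical length $\ell$ and the rate $\psi$ by

$$c_0NL^2\ell^5=\tau^2,\qquad\psi=sL^{2/5}\left(\frac{2\sigma^2\log(p/s)}{nN}\right)^{4/5}.$$

Then

$$c_0^{1/5}\psi=\frac{s\tau^2}{N\ell}=c_0sL^2\ell^4.\tag{3.1}$$

Limits are taken under condition (C2) of Appendix A.1, which requires $\zeta\to0$, $\ell\to0$ and $N\ell\to\infty$. Kernels satisfy (C3); in particular they are non-negative, symmetric and compactly supported.

### *3.1. A single time-point*

Put $\mu_K=\int x^2K(x)\,dx$, $\nu_K=\int K^2$ and

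$$c_K=\tfrac{25}{16}(2\mu_K\nu_K^2)^{2/5}.$$

The Epanechnikov kernel minimizes $\mu_K\nu_K^2$ [10], and it gives $c_K=\frac{25}{16}(18/125)^{2/5}=0.7197\ldots$

**Proposition 3.1.** *Assume (C2) and (C3). With suitable non-random $h$ and $\lambda$, the Smoothed Lasso satisfies*

$$\sup_{\Theta_L}\mathbb E\|\hat\beta(t)-\beta(t)\|^2\le(c_K+o(1))\psi$$

*uniformly in $t\in T$. For every estimator and every $t\in T$, the left side is at least $(c_1-o(1))\psi$, where $c_1=c_0^{-4/5}/256=0.7103\ldots$*

So at a given time-point, no estimator lowers the asymptotic worst-case risk of the Epanechnikov Smoothed Lasso by more than $1.3\%$. The calculation follows the theory of sup-norm estimation in [17, 8], with the search over predictors in place of the search over locations.

**Remark 3.1.** *For fixed $\sigma$ and $L$, the condition $N\ell\to\infty$ means $N\gg(n/\log(p/s))^{1/4}$, which corresponds to the requirement in [25]. It is necessary for a gain in rate. If $N\ell$ is bounded, bumps of length $1/N$ centred at the time-points have height at least of order $\tau$. After capping their height at $\tau/2$ by rescaling, Lemma A.1 gives a lower bound of the univariate order $s\tau^2$.*

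### *3.2. The Windowed Group Lasso*

Fix an integer $M\ge1$. Divide the circle into $\lfloor1/(M\ell)\rfloor$ half-open windows of equal length, and divide each window into $M^2$ equal bins. On each window $W$, minimize

$$\frac1{2n}\sum_{t\in T\cap W}\|y(t)-Xb(t)\|^2+\Big(1+\frac1M\Big)\tau\sum_{j=1}^p\Big(\sum_{t\in T\cap W}b_j(t)^2\Big)^{1/2}$$

over functions $b_j$ which are affine on each bin. Call the result $\hat\beta^M$. Each window requires one Group Lasso fit with $p$ groups of size $2M^2$. As in block thresholding [6], selection takes place on a coarser scale than estimation.

**Theorem 3.1.** *Under (C2),*

$$\mathcal R^*(\Theta_L)=(1+o(1))\left(\frac{23}{15360}\right)^{1/5}sL^{2/5}\left(\frac{2\sigma^2\log(p/s)}{nN}\right)^{4/5}.$$

*Moreover, $\limsup\mathcal R(\hat\beta^M,\Theta_L)/\mathcal R^*(\Theta_L)\le1+C/M$ for each fixed $M$.*

The estimator is therefore asymptotically minimax if $M\to\infty$ slowly enough. The constant is $c_0^{1/5}=0.2723\ldots$ In the least favourable time-course, a new set of $s$ predictors takes over after each period of length about $\ell$.

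### *3.3. Efficiency of the Smoothed Lasso*

**Theorem 3.2.** *Assume (C2) and (C3). Let $h\in(0,1/2]$ and $\lambda\ge0$ be non-random and common to all time-points.*

*(a) If $X^TX=nI_p$, the Smoothed Lasso $\hat\beta_{\lambda,h}$ satisfies*

$$\inf_{\lambda,h}\mathcal R(\hat\beta_{\lambda,h},\Theta_L)=(c_K+o(1))\psi.$$

*Its ratio to the minimax risk tends to $c_K/c_0^{1/5}$. The smallest such limit is $2.64\ldots$, attained by the Epanechnikov kernel.*

*(b) Let $\mathcal R_K$ be the infimum of $\mathcal R(\hat\beta,\Theta_L)$ over $h$ and over all estimators whose value at each $t$ is a function of $\tilde y(t)$. Then $\liminf\mathcal R_K/\mathcal R^*(\Theta_L)>1$.*

Part (b) shows that shrinkage is not the only source of the loss. It covers hard thresholding, refitting, and the Smoothed Adaptive Lasso when all stages use the same bandwidth.

## 4. Discussion

For Gaussian errors and designs with a small isometry constant, the Smoothed Lasso is rate optimal at each single data-set, for every pseudo-distance. Its averaged risk can be improved by a factor of order $\log^2N$ and no more. For a time-course in the setting of Theorem 3.2(a), the factor is about $2.64$ for the best kernel.

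These are worst-case statements, and the tuning uses $s$, $\sigma$ and $d$ or $L$. The analysis of the Windowed Group Lasso needs $\log(p/s)$ to be large in terms of $M$, so the limiting gain need not be visible in moderate dimensions.

Two questions remain open. With the best arbitrary weights, the largest possible loss lies between the orders $\sqrt{\log N}$ and $\log^2N$, and we have not determined it. Nor have we found the exact time-course constant of a Smoothed Adaptive Lasso with different bandwidths in its stages.

## Appendix A: Proofs

### *A.1. Regularity Conditions*

(C1) **Restricted isometry.** The number $\delta$ is the smallest one such that $\big|\|Xb\|^2/n-\|b\|^2\big|\le\delta\|b\|^2$ whenever $\|b\|_0\le2s$. It is zero for orthogonal designs. For independent standard Gaussian entries and normalized columns, it tends to zero in probability if $s\log(p/s)/n\to0$ [1].

(C2) **Asymptotics for a time-course.** All parameters may depend on $n$. We require $\delta\to0$, $s/p\to0$, $\ell\to0$ and $N\ell\to\infty$.

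(C3) **Kernel.** The function $K$ is fixed, non-negative, symmetric, Riemann integrable and supported in $[-1,1]$, with $\int K=1$ and $K(0)>0$. It is applied to the distance on the circle.

### *A.2. Auxiliary results*

Put $\kappa=\sqrt{2\log(p/s)}$, let $\Phi$ be the standard normal distribution function, and let $Y$ be the matrix with columns $y(t)$. The first lemma combines the usual block prior (see [28]) with the change of measure used in strong converses for channel coding. It does not involve $\delta$.

**Lemma A.1.** *Let $g_1,\dots,g_k:T\to\mathbb R$ have disjoint supports, and fix $s$ disjoint blocks of $\lfloor p/s\rfloor$ predictors. Start from $\beta=0$. Independently for each block and each $i$, add $g_i$ to the coefficient function of a uniformly chosen predictor in that block.*

*Let $g_i(t)\ne0$ and $0<\eta<1$, and let $\Pi$ be an orthogonal projection of $\mathbb R^T$ with $\|\Pi g_i\|\le(1-\eta)\tau$. If $\hat\beta(t)$ is a function of $Y\Pi$, then under this prior*

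$$\mathbb E\|\hat\beta(t)-\beta(t)\|^2\ge\{\Phi(\eta\kappa/2)-2(s/p)^\eta\}\,s\,g_i(t)^2.$$

The factor in braces tends to one as $s/p\to0$. We choose $\zeta_0$ so that it is at least $1/2$ for $\eta=1/2$.

**Proof.** Fix a block, put $q=\lfloor p/s\rfloor$, and let $J$ be its predictor which receives $g_i$. Reveal all other choices and subtract their contribution from the data. On this block $\beta(t)=g_i(t)e_J$. If $\pi$ is the posterior of $J$, the Bayes risk on the block is

$$g_i(t)^2\Big(1-\mathbb E\sum_j\pi_j^2\Big)\ge g_i(t)^2\big(1-\mathbb E\max_j\pi_j\big).$$

Given $J=j$, the law $P_j$ of the data is a shift of the noise law $P_0$. The standardized length of the shift is $\mu=\sqrt n\|\Pi g_i\|/\sigma\le(1-\eta)\kappa$. Under $P_j$, the log-likelihood ratio is $\mathcal N(\mu^2/2,\mu^2)$. It exceeds $(1-\eta)\kappa^2/2$ with probability at most $1-\Phi(\eta\kappa/2)$. For the disjoint events $D_j$ on which $j$ is the posterior mode, with ties broken arbitrarily, this gives

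$$P_j(D_j)\le(p/s)^{1-\eta}P_0(D_j)+1-\Phi(\eta\kappa/2).$$

Now $\mathbb E\max_j\pi_j=q^{-1}\sum_jP_j(D_j)$ and $q\ge p/(2s)$. Summing over the blocks finishes the proof. □

The second lemma compares the Group Lasso with noise-free soft thresholding. Related bounds for the Lasso appear in [3, 12], and the use of Gaussian concentration follows [4].

Suppose that $Y'=XB+\sigma'Z$, where $B\in\mathbb R^{p\times m}$ has rows $B_j$ and $Z$ has independent standard normal entries. Let $\hat B$ minimize $\|Y'-XB'\|^2/(2n)+\lambda\sum_j\|B_j'\|$ over $B'$. Let $Q$ be obtained from $B$ by shortening every row longer than $\lambda$ to length $\lambda$.

**Lemma A.2.** *Fix $\eta\in(0,1]$, $H\ge1$ and $m\ge1$. Suppose that*

$$\lambda\ge(1+\eta)\sigma'\kappa/\sqrt n,\qquad\sum_j\min(\|B_j\|,\lambda)\le Hs\lambda.$$

*If $\zeta$ is small enough in terms of $\eta,H,m$, then $\mathbb E\|\hat B-(B-Q)\|^2\le\eta^2s\lambda^2$. Consequently,*

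$$(\mathbb E\|\hat B-B\|^2)^{1/2}\le\|Q\|+\eta\lambda\sqrt s\le(\sqrt H+\eta)\lambda\sqrt s.$$

**Proof.** In this proof constants depend on $\eta,H,m$, and $o(\cdot)$ refers to $\zeta\to0$. Put $A=X/\sqrt n$ and rescale so that $\sigma'=\sqrt n$. Then $\lambda\ge\kappa\to\infty$.

For a $p\times m$ matrix $F$, let $\|F\|_*=\|F\|+s^{-1/2}\sum_j\|F_j\|$. Order the rows by decreasing norm and split them into groups of $s$. The Frobenius norms of the groups sum to at most $\|F\|_*$. Applying (C1) to each pair of groups yields

$$|\langle AF,AF'\rangle-\langle F,F'\rangle|\le\delta\|F\|_*\|F'\|_*.\tag{A.1}$$

Let $\gamma=\eta\lambda/6$, so that $\lambda\ge\kappa+\sqrt m+2\gamma$ for small $\zeta$. The set $S=\{j:\|B_j\|>\gamma\}$ has at most $6Hs/\eta$ elements, and $\|Q\|_*\le C\lambda\sqrt s$. Write

$$\Delta=\hat B-(B-Q),\qquad a=\|A\Delta\|,\qquad v=\sum_{j\notin S}\|\Delta_j\|.$$

By optimality, the rows of $V=A^T(AQ-A\Delta+Z)$ are subgradients of $\lambda\|\cdot\|$ at the rows of $\hat B$. Likewise, $Q_j$ is a subgradient at $B_j-Q_j$. Hence $\langle V_j-Q_j,\Delta_j\rangle\ge0$ for all $j$. For $j\notin S$ we have $\Delta_j=\hat B_j$, and this inner product is at least $(\lambda-\gamma)\|\Delta_j\|$. With (A.1) we obtain

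$$a^2+(\lambda-\gamma)v\le\delta\|Q\|_*\|\Delta\|_*+\langle Z,A\Delta\rangle.\tag{A.2}$$

The rows of $G=A^TZ$ satisfy $\mathbb P(\|G_j\|>\sqrt m+x)\le e^{-x^2/2}$. Therefore

$$\sum_{j\in S}\|G_j\|^2+\sum_{j\notin S}(\|G_j\|-\kappa-\sqrt m)_+^2$$

has expectation at most $m|S|+2pe^{-\kappa^2/2}=m|S|+2s$. The closed set of $Z$ on which it is at most twice this bound has probability at least $1/2$. Let $\xi$ be the distance of $Z$ from that set. Gaussian isoperimetry gives $\mathbb P(\xi>x)\le1-\Phi(x)$, so $\mathbb E\xi^4\le3$. Comparing $Z$ with its nearest point in the set, we get

$$\langle Z,A\Delta\rangle\le(\kappa+\sqrt m)v+C\sqrt s\,\|\Delta\|+\xi a.$$

Thus (A.2) becomes $a^2+\gamma v\le o(\lambda\sqrt s)\|\Delta\|_*+\xi a$.

Next, $\|\Delta\|_*\le C\|\Delta\|+v/\sqrt s$, and (A.1) gives $\|\Delta\|\le a+\sqrt\delta\|\Delta\|_*$. For small $\zeta$ it follows that $\|\Delta\|_*\le C(a+v/\sqrt s)$, and then that

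$$a^2+\gamma v/2\le\xi'a,\qquad\text{where }\ \xi'=\xi+o(\lambda\sqrt s).$$

Hence $a\le\xi'$ and $v\le2\xi'^2/\gamma$, so $\|\Delta\|\le C\{\xi'+\xi'^2/(\lambda\sqrt s)\}$. This gives $\mathbb E\|\Delta\|^2=o(s\lambda^2)$. Finally, $\|Q\|^2\le\lambda\sum_j\|Q_j\|\le Hs\lambda^2$. □

The last lemma is an instance of Markov's classical sign argument in $L_1$ approximation.

**Lemma A.3.** *If $f'$ is 1-Lipschitz on $[0,1]$ and $f=f'=0$ at both endpoints, then $|f|\le\varphi$.*

**Proof.** Fix $x$. Let $G(u)$ be $(u-x)_+$ minus its affine interpolant at $u=1/4$ and $u=3/4$. By the boundary conditions, $f''$ is orthogonal to affine functions and $f(x)=\int_0^1Gf''$. The same identity holds for $\varphi$. Since $G$ is convex and vanishes at $1/4$ and $3/4$, we have $|G|=G\varphi''$. Therefore $|f(x)|\le\int_0^1|G|=\varphi(x)$. □

### *A.3. Proofs of the main results*

We write $\tilde\beta(t)=\sum_uw(t,u)\beta(u)$. The noise in $\tilde y(t)$ has standard deviation $\sigma\|w(t,\cdot)\|$.

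**Proof of Theorem 2.1**

(a) Let $h=h(t)$. For $u\in U(t,h)$, the vector $\beta(u)-\beta(t)$ has at most $2s$ non-zero entries, each bounded by $h$. Averaging gives

$$\|\tilde\beta(t)-\beta(t)\|_1\le2sh,\qquad\|\tilde\beta(t)-\beta(t)\|^2\le2sh^2.$$

With $\lambda=2h$ we get $\sum_j\min(|\tilde\beta_j(t)|,\lambda)\le2s\lambda$ and $\lambda\ge2\tau|U(t,h)|^{-1/2}$. Lemma A.2 with $\eta=m=1$ and $H=2$ proves the upper bound.

Letting the radius increase to $h(t)$ in the definition of $h(t)$ shows that

$$|\{u:d(t,u)<h(t)\}|\le\tau^2/h(t)^2.\tag{A.3}$$

So $g=\frac12(h(t)-d(t,\cdot))_+$ has norm at most $\tau/2$. Lemma A.1 with this single function and $\Pi=I$ proves the lower bound.

(b) As in [26], we use distances to the complements of partition cells. The function $h(\cdot)$ is 1-Lipschitz, because $U(u,h(t)+d(t,u))\supset U(t,h(t))$.

For $i\in\mathbb Z$, let $T_i=\{t:2^i\le h(t)<2^{i+1}\}$ and $\rho_i=2^{i-1}$. By averaging, there is a partition into cells of diameter at most $\rho_i$ such that $U(t,\rho_i/\alpha)$ lies in one cell for at least half of the points $t\in T_i$. For each of its cells $E$ which meets $T_i$, put

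$$g_E(u)=\min\{d(u,T\setminus E),\rho_i\},$$

with $d(u,\emptyset)=\infty$. This function is 1-Lipschitz and vanishes outside $E$. By (A.3), $|E|\le\tau^2/(4\rho_i^2)$, so $\|g_E\|\le\tau/2$. The functions of level $i$ satisfy

$$\sum_E\|g_E\|^2\ge\frac{|T_i|\rho_i^2}{2\alpha^2}\ge\frac1{32\alpha^2}\sum_{t\in T_i}h(t)^2.$$

On these cells $2^{i-1}\le h(\cdot)<2^{i+2}$. Cells from levels that differ by at least three are therefore disjoint. Keep the residue class of levels modulo three which contributes most to $\sum_th(t)^2$.

Any sum of distinct retained functions equals their maximum and is 1-Lipschitz. Thus the prior of Lemma A.1 is supported on $\Theta_d$, and

$$\mathcal R^*(\Theta_d)\ge\frac{s}{192\,\alpha^2N}\sum_{t\in T}h(t)^2.$$

Comparison with (a) completes the proof. □

**Proof of Theorem 2.2**

Put $m=N/2$. For every large even $m$ there is a 3-regular expander on $m$ vertices [14], so that every real function $f$ on the vertices satisfies

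$$\frac1{m^2}\sum_{t,u}(f(t)-f(u))^2\le\frac Cm\sum_{\text{edges }\{t,u\}}(f(t)-f(u))^2.\tag{A.4}$$

Let $T$ consist of two copies of this graph. The graph distance $d_G$ is infinite between the copies. Define

$$r=\lfloor\tfrac12\log_2m\rfloor,\qquad a=\tau/\sqrt m,\qquad d=a\min(d_G,r).$$

*Upper bound.* Use equal weights on the copy containing $t$, and $\lambda=2a$. Along an edge $\|\beta(t)-\beta(u)\|^2\le2sa^2$. Summing (A.4) over the predictors gives, within each copy,

$$\frac1{m^2}\sum_{t,u}\|\beta(t)-\beta(u)\|^2\le Csa^2.$$

The mean $\tilde\beta$ over the copy therefore satisfies $m^{-1}\sum_t\|\beta(t)-\tilde\beta\|^2\le Csa^2$. Since $\|\beta(t)-\beta(u)\|_1\le\sqrt{2s}\,\|\beta(t)-\beta(u)\|$, there is also a point $t_0$ with $\|\tilde\beta-\beta(t_0)\|_1\le Csa$. Hence $\sum_j\min(|\tilde\beta_j|,\lambda)\le Cs\lambda$. Lemma A.2, for a single response, bounds the risk by $Csa^2=2Cs\tau^2/N$.

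*Lower bound.* Let $g=ar/2$ on one copy and $g=-ar/2$ on the other. This function is 1-Lipschitz for $d$. Fix $t$, and let $\Pi$ be the projection onto the functions of $d(t,\cdot)$. A radial estimator at $t$ is a function of $Y\Pi$.

Let $k$ be the number of points with $d_G(t,u)<r$. Then $k\le2^{r+1}\le2\sqrt m$. The other $2m-k$ points form a single sphere around $t$, on which $g$ sums to $\pm kar/2$. Consequently, for large $m$,

$$\|\Pi g\|^2=\Big(k+\frac{k^2}{2m-k}\Big)\frac{a^2r^2}4\le\frac{r^2\tau^2}{\sqrt m}\le\frac{\tau^2}4.$$

Under one prior, Lemma A.1 gives a risk of at least $sa^2r^2/8$ at every $t$. □

**Proof of Theorem 2.3**

Let $q=4^r$, so that $N=4^{r^2}$. Let $d$ be $a$ times the Hamming distance, where

$$Na^2r/4=(q-1)\tau^2/48.$$

*Lower bound.* Take orthogonal functions $\chi_1,\dots,\chi_{q-1}$ on the alphabet with values $\pm1$ and mean zero, for example the non-constant Walsh functions. Put

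$$g_i(t)=\frac a2\sum_{l=1}^r\chi_i(t_l).$$

These functions are 1-Lipschitz for $d$ and mutually orthogonal. For uniform $t$, their second moment is $a^2r/4$ and their fourth moment is at most $3(a^2r/4)^2$.

Let $\Pi_t$ be the projection onto the span of $w(t,\cdot)$. Bessel's inequality gives $\sum_i\|\Pi_tg_i\|^2\le(q-1)\tau^2/48$. Hence at most a fraction $1/12$ of the pairs $(i,t)$ have $\|\Pi_tg_i\|>\tau/2$. By the Cauchy–Schwarz inequality, these pairs carry at most a fraction $\sqrt{3/12}=1/2$ of $\sum_{i,t}g_i(t)^2$. Apply Lemma A.1 to each function $g_i$ separately, and average over $i$ and $t$. This yields

$$\mathcal R(\hat\beta,\Theta_d)\ge sa^2r/16.$$

*Upper bound.* Let $P$ be the uniform distribution on $T$. For $E\subset T$, let $E^+$ be the set of words within Hamming distance one of $E$. It contains the set $E^{(l)}$ obtained by replacing the $l$th letters of words in $E$ arbitrarily. The Loomis–Whitney inequality [23] states that $P(E)^{r-1}\le\prod_{l=1}^rP(E^{(l)})$. Therefore

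$$P(E^+)\ge P(E)^{1-1/r}\ge2P(E)\qquad\text{if }P(E)\le2^{-r}.$$

Fix $\beta\in\Theta_d$ and $j$, and put $E_i=\{t:|\beta_j(t)|>ia\}$. Then $E_{i+1}^+\subset E_i$. If $P(E_0)\le2^{-r}$, it follows that $|E_i|\le2^{-i}|E_0|$ and

$$\|\beta_j\|^2\le a^2\sum_{i\ge0}(2i+1)|E_i|\le6a^2|E_0|.$$

The support sizes of the $\beta_j$ sum to at most $sN$, so at most $2^rs$ predictors have $P(E_0)>2^{-r}$.

Apply Lemma A.2 to $Y$ with $m=H=N$, $\eta=1$ and $\lambda=2\tau$. Its hypothesis holds because at most $sN$ rows are non-zero, and its requirement on $\zeta$ depends only on $r$. We have

$$\|Q\|^2+s\lambda^2\le6a^2sN+4(2^r+1)s\tau^2\le Ca^2sN.$$

Hence $\mathcal R^*(\Theta_d)\le Csa^2$, and the claim follows from $r=\sqrt{\log_4N}$. □

**Proof of Proposition 3.1**

We begin with two facts which are also used below. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this to $\beta_j$ and $\beta_j'$ gives, for $\beta\in\Theta_L$,

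$$\sum_j|\beta_j''|\le sL\quad\text{almost everywhere.}\tag{A.5}$$

Also, since $\varphi^2$ is unimodal, a bump $g$ of length $x\le1$ satisfies

$$\Big|\sum_{t\in T}g(t)^2-c_0NL^2x^5\Big|\le L^2x^4/256.\tag{A.6}$$

Let $h\asymp\ell$. Put $v=\|w(t,\cdot)\|$ and $b=\frac L2\sum_uw(t,u)d(t,u)^2$. By Riemann sums,

$$v^2\sim\nu_K/(Nh),\qquad b\sim\mu_KLh^2/2.$$

Differentiation shows that

$$\min_{h>0}\ s\Big(\tau\sqrt{\nu_K/(Nh)}+\mu_KLh^2/2\Big)^2=c_K\psi.\tag{A.7}$$

The minimizer has order $\ell$ and satisfies $\tau v\sim4b$. Use this bandwidth and $\lambda=(1+\eta)\tau v$, with fixed $\eta\in(0,1)$.

Taylor's formula, the symmetry of the weights and (A.5) give

$$\|\tilde\beta(t)-\beta(t)\|_\infty\le b,\qquad\|\tilde\beta(t)-\beta(t)\|_1\le sb.$$

Eventually $b<\lambda$. Soft thresholding of $\tilde\beta(t)$ then gives zero outside the active set at $t$, and it has error at most $\lambda+b$ in each active coordinate. Lemma A.2 with $H=2$ bounds the risk by $s\{(1+\eta)\lambda+b\}^2$. Letting $\eta\to0$ slowly proves the upper bound.

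For the lower bound, take one bump of length $(1-\eta)\ell$ centred at $t$. By (A.6), its norm is eventually at most $(1-\eta)\tau$. Lemma A.1 gives the bound $(1-o(1))(1-\eta)^4sL^2\ell^4/256$. Now use (3.1) and let $\eta\to0$. □

**Proof of Theorem 3.1**

*Lower bound.* For fixed $\Lambda>0$, place $\lfloor1/(\Lambda\ell)\rfloor$ bumps of length $\Lambda\ell$ side by side. The associated prior of Lemma A.1 is supported on $\Theta_L$. By (A.6), each bump has squared norm $(1+o(1))\Lambda^5\tau^2$. Whenever the lemma applies at all time-points with a fixed $\eta$, it therefore gives

$$\mathcal R(\hat\beta,\Theta_L)\ge(1-o(1))\Lambda^4\,\frac{s\tau^2}{N\ell}.\tag{A.8}$$

For $\Lambda<1$ it applies with $\Pi=I$, and hence to all estimators. Let $\Lambda\uparrow1$ and use (3.1).

*Upper bound.* Fix $\beta\in\Theta_L$ and a window $W$. Its length is $|W|\sim M\ell$. Write $\lambda=(1+1/M)\tau$ and $\|\beta_j\|_W^2=\sum_{t\in T\cap W}\beta_j(t)^2$. Let $x_j$ be the Lebesgue measure of $\{t\in W:\beta_j(t)\ne0\}$, so that $\sum_jx_j\le s|W|$.

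If $(\beta_j,\beta_j')\ne0$ at some time, then $\beta_j\ne0$ in a punctured neighbourhood of that time. Hence at most $2s$ predictors have $(\beta_j,\beta_j')\ne0$ at an endpoint of $W$.

For any other predictor, the set $\{t\in W:(\beta_j,\beta_j')(t)\ne0\}$ is a countable union of disjoint open intervals, at whose endpoints $\beta_j=\beta_j'=0$. Their lengths sum to $x_j$, because simple zeros are isolated. By Lemma A.3, $|\beta_j|$ is bounded on each interval by the bump supported there. Since $x^4$ and $x^5$ are superadditive, (A.6) gives

$$\|\beta_j\|_W^2\le L^2x_j^4\,(c_0Nx_j+1/256).$$

If $x_j\le\ell$, the right side is at most $(1+o(1))\tau^2(x_j/\ell)^4$. Eventually, therefore, $\min(\|\beta_j\|_W,\lambda)\le\lambda x_j/\ell$. This inequality is trivial for $x_j>\ell$. Adding the $2s$ exceptional predictors, we obtain

$$\sum_j\min(\|\beta_j\|_W,\lambda)\le s\lambda\,(|W|/\ell+2)\le(M+3)s\lambda.$$

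Express the data on $W$ in an orthonormal basis of the binwise affine functions on $T\cap W$. The estimator then has the form in Lemma A.2, with $m=2M^2$. The row $B_j$ contains the coordinates of the projection of $\beta_j$, so $\|B_j\|\le\|\beta_j\|_W$. Taking $\eta=1/M$ and $H=M+3$ gives

$$\mathbb E\|\hat B-B\|^2\le s\lambda^2(\sqrt{M+3}+1/M)^2.$$

There are at most $1/(M\ell)$ windows. Together they contribute at most $(1+C/M)s\tau^2/(N\ell)$ to the averaged risk.

It remains to add the projection error, which is orthogonal to the estimation error. On a bin $I$, the function $\beta_j$ differs from its tangent at an endpoint by at most $|I|\int_I|\beta_j''|$. Each of these numbers is at most $L|I|^2$, and by (A.5) their sum is at most $sL|I|^2$. The averaged squared projection error is thus at most $sL^2|I|^4\sim sL^2\ell^4/M^4$. By (3.1), this completes the proof. □

**Proof of Theorem 3.2**

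Proposition 3.1 gives the upper bound in (a). For both lower bounds, take a sequence of estimators which asymptotically attains the infimum. It suffices to treat subsequences along which $h/\ell\to\theta\in[0,\infty]$. Let $\Pi_t$ be the projection onto $w(t,\cdot)$, and define $v$ and $b$ as in the proof of Proposition 3.1. The Cauchy–Schwarz inequality gives $v^2\ge1/(2Nh+1)$.

The constant function $g=(1-\eta)\tau v$ has $\|\Pi_tg\|=(1-\eta)\tau$. As $\eta$ is arbitrary, Lemma A.1 yields

$$\mathcal R(\hat\beta,\Theta_L)\ge(1-o(1))s\tau^2v^2.\tag{A.9}$$

If $\theta=0$, this has larger order than $\psi$.

If $\theta=\infty$, the weights are $O(1/(Nh))$. For each fixed $\Lambda$, a bump $g$ of length $\Lambda\ell$ then has $\|\Pi_tg\|=O(\tau\sqrt{\ell/h})=o(\tau)$. So (A.8) holds for every $\Lambda$, and again the risk has larger order than $\psi$.

We may thus assume $0<\theta<\infty$. Then $\tau v\asymp b\asymp L\ell^2$.

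(a) In the orthogonal case, $\hat\beta_j(t)$ is obtained by soft thresholding $\tilde\beta_j(t)+\tau vZ_j/\kappa$ at level $\lambda$, where $Z_j$ is standard normal. Fix $\eta\in(0,1/2)$. If $\lambda\le(1-\eta)\tau v$, the risk at $\beta=0$ is at least

$$p\,(\eta\tau v/2)^2\,\{1-\Phi((1-\eta/2)\kappa)\},$$

which has larger order than $s\tau^2v^2\asymp\psi$.

Otherwise, let $s$ coefficient functions equal the periodic function $f(t)=Lt(1/2-|t|)/2$, $|t|\le1/2$, and let the others vanish. Consider a time-point at distance at least $\sqrt\ell$ from the zeros of $f$. All but a fraction $o(1)$ of the time-points are of this kind. There $|f(t)|\gg L\ell^2$, and the kernel average of $f$ equals $f(t)-b\operatorname{sign}f(t)$.

Smoothing and thresholding thus move the estimate in the same direction. On the event $|Z_j|\le\eta\kappa$, whose probability tends to one, the error in an active coordinate is at least $b+(1-2\eta)\tau v$. By (A.7), the risk is at least $(1-o(1))(1-2\eta)^2c_K\psi$. Let $\eta\to0$.

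(b) Let $\rho$ be the largest cosine in $L_2(\mathbb R)$ between $K(\cdot/\theta)$ and a translate of $\varphi$. For fixed $\Lambda$, the discrete cosines between $w(t,\cdot)$ and the bumps of length $\Lambda\ell$ differ from their continuous counterparts by $o(1)$, uniformly in the position of the bump.

If $\rho<1$, continuity provides $\Lambda>1$ and $\eta>0$ such that eventually $\|\Pi_tg\|\le(1-\eta)\tau$ for all these bumps and all $t$. Then (A.8) bounds the limiting risk ratio below by $\Lambda^4>1$.

If $\rho=1$, then $K(\cdot/\theta)$ is proportional to a translate of $\varphi$ almost everywhere. Hence $N\ell v^2\to\int\varphi^2/(\int\varphi)^2=23/15$, and (A.9) bounds the limiting ratio below by $23/15$. □
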